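# Without Homogeneity, Rescaling a ResNet-type CNN Can Cost Exactly One Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

ResNet-type convolutional neural networks (CNNs) with ReLU activation learn $D$-variate $\beta$-Hölder functions from $N$ samples at the minimax rate $\tilde O(N^{-2\beta/(2\beta+D)})$. The proof by Oono and Suzuki (2019) shrinks the residual blocks and enlarges the last layer, which ReLU permits because it is homogeneous. They suggested that the rate would be worse without homogeneity. We determine how much worse. For every smooth activation, empirical risk minimization over rescaled CNNs attains $\tilde O(N^{-2\beta/(2\beta+D+1)})$. We construct a smooth activation, arbitrarily close to the logistic function, for which no admissible choice of architecture and norm bounds improves this exponent. For analytic activations the minimax rate survives, but only with exponentially large weights in the last layer.

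## 1 Introduction

A residual network with $M$ blocks can amplify perturbations exponentially in $M$, which is an obstacle to good estimation bounds. Oono and Suzuki (2019) avoid it by *rescaling*: they reduce the Lipschitz constant of each block to $1/M$ and compensate in the fully-connected layer. For ReLU this leaves the function unchanged and needs only polynomially large weights. Their first open question concerns the role of this step. They state, without proof, that the estimation rate would deteriorate in the absence of homogeneity, and they ask for a general theory of rescaling.

It is not obvious that anything deteriorates. Wide fully-connected networks (FNNs) with smooth activations are minimax optimal up to logarithms (Liu et al., 2026). A weaker upper bound would also not settle the question. A negative answer must concern the estimator itself and must hold however the network is tuned.

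We answer the question for the Hölder class. The main step is to hide a codebook in the activation function as a train of tiny, narrow bumps. A last layer large enough to approximate Hölder functions also magnifies these bumps. On one input distribution, the network can then read the codebook and memorize noise. On the uniform distribution, each neuron effectively meets at most one bump, so the codebook cannot substitute for more blocks.

Our contributions are the following.

- We show that rescaled CNNs with any smooth activation reach accuracy $k^{-\beta}$ with last-layer weights $\exp(O(k\log k))$. For analytic activations, weights $\exp(\Omega(k))$ are necessary at constant channel size (Theorems 1 and 2).
- We prove that the estimation rate loses at most one dimension for smooth activations, and none for analytic ones (Theorem 3).
- We construct a smooth activation for which the empirical risk minimizer does lose one dimension (Theorem 4). This is our main result.

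## 2 Related Work

Table 1 compares our results with the ReLU case.

| Activation | $\log$ of last-layer bound | Estimation rate | Source |
|---|---|---|---|
| ReLU | $\log N$ | $N^{-2\beta/(2\beta+D)}$ | Oono and Suzuki (2019) |
| Analytic | $N^{1/(2\beta+D)}$, necessary | $N^{-2\beta/(2\beta+D)}$ | Theorems 1–3 |
| Smooth, worst case | $N^{1/(2\beta+D+1)}$ | $N^{-2\beta/(2\beta+D+1)}$, sharp | Theorems 3 and 4 |

*Table 1. Rescaled CNNs on the Hölder class, up to logarithmic factors.*

Later work on ReLU CNNs covers manifolds (Liu et al., 2021) and removes the conditions on residual blocks for low smoothness (Yang et al., 2024). For ReLU FNNs, Nagler (2026) removes the logarithmic factors. For smooth activations, Mhaskar (1996) obtains optimal approximation rates with very large outer weights. Ohn and Kim (2019) and Liu et al. (2026) obtain nearly optimal estimation rates for FNNs whose hidden weights may grow with $N$. The last result holds for every input distribution, and the activation in Theorem 4 satisfies its assumptions. Thus Theorem 4 separates FNNs from rescaled CNNs *with the same activation*. We know of no earlier lower bound of this kind.

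Several ingredients have precedents. Sontag (1992) perturbs a sigmoid to obtain infinite VC dimension, and Maiorov and Pinkus (1999) store a dictionary in an activation. Yarotsky (2018) first selects a word and then reads a letter from it. Li et al. (2026) design an activation whose additional capacity at large weights is converted optimally into approximation accuracy. Our construction needs the opposite property: capacity that fits noise but does not reduce the number of blocks needed for approximation. We also use propagation of smallness for analytic functions (cf. Vessella, 1999), sign-pattern counting (Warren, 1968; Goldberg and Jerrum, 1995), and piecewise polynomial approximation of smooth networks (cf. Kohler and Krzyżak, 2022).

## 3 Problem Setting

Fix $D\ge2$ and $\beta>0$. Let $\mathcal H^\beta$ be the unit Hölder ball on $[-1,1]^D$. Its members have derivatives up to order $\lceil\beta\rceil-1$ bounded by 1, and those of top order are $(\beta-\lceil\beta\rceil+1)$-Hölder with constant 1.

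### 3.1 Empirical Risk Minimization

We observe $N$ independent copies of $(X,Y)$, where $Y=f^\circ(X)+\xi$ and $f^\circ\in\mathcal H^\beta$. The law $\mathcal P_X$ of $X$ on the cube is unknown. The noise $\xi\sim\mathcal N(0,\varsigma^2)$ is independent of $X$, with fixed $\varsigma>0$.

As in Oono and Suzuki (2019), $\mathrm{clip}[f]$ truncates $f$ at $\pm\|f^\circ\|_\infty$. A *clipped ERM estimator* $\hat f$ of a class $\mathcal F$ minimizes the empirical squared error over $\{\mathrm{clip}[f]:f\in\mathcal F\}$.

### 3.2 Activation Functions

**Definition 1.** An activation $\sigma\in C^\infty(\mathbb R)$ is *smooth* if each derivative of positive order is bounded and $\sigma$ is not affine on any neighborhood of 0. It is *analytic* if it also extends holomorphically, with bounded derivative, to a strip around $\mathbb R$. We fix a bound $\kappa\ge1$ on $|\sigma'|$, valid on the strip in the analytic case.

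The logistic function $\mathrm{sig}(u)=1/(1+e^{-u})$, tanh, softplus, SiLU and GELU are analytic.

### 3.3 Convolutional Neural Networks

We use the model of Oono and Suzuki (2019). A layer with $C$ channels and filter size $K\in\{2,\dots,D\}$ maps $z\in\mathbb R^{D\times C}$ to the array with entries
$$\sigma\Big(\sum_{n'=1}^K\sum_{i=1}^C V_{n',j,i}\,z_{n+n'-1,i}-b_j\Big),\qquad n\le D,\ j\le C,$$
where $z$ vanishes beyond position $D$. Each entry is a *neuron*, and the argument of $\sigma$ is its *preactivation*.

The *stream* starts with $x$ in channel 1 and zeros elsewhere. Each of $M$ residual blocks applies $L$ layers to the stream and adds the result to it. The output is an affine function of the final stream, called the *readout*.

An *architecture* is a tuple $(M,L,C,K,B^{\rm(conv)},B^{\rm(fc)})$. Its class $\mathcal F^\sigma$ consists of all such CNNs with convolutional parameters bounded in absolute value by $B^{\rm(conv)}$ and readout parameters by $B^{\rm(fc)}$.

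**Definition 2.** An architecture is *rescaled* if $M(\kappa CKB^{\rm(conv)})^L\le1$. Fix integers $Q=Q_N$ with $(\log N)^2\le Q=N^{o(1)}$. A rescaled architecture is *admissible at $N$* if
$$M\le N,\quad L\le Q,\quad D+4\le C\le Q,\quad B^{\rm(conv)}\ge1/N,\quad B^{\rm(fc)}\le e^N.$$

The architectures in Corollary 5 of Oono and Suzuki (2019) are admissible with $\kappa=1$. Their estimation bound is vacuous when $M>N$ or $B^{\rm(fc)}>e^N$.

## 4 Main Theorems

All proofs are in the appendix.

### 4.1 Approximation

**Theorem 1.** Let $\sigma$ be smooth and $K\in\{2,\dots,D\}$. There are constants $C\ge D+4$ and $B^{\rm(conv)}>0$ such that, for every integer $k\ge2$, some rescaled architecture with
$$M=(k+1)^D,\qquad L=O(\log k),\qquad \log B^{\rm(fc)}=O(k\log k)$$
approximates every $f^\circ\in\mathcal H^\beta$ with uniform error $O(k^{-\beta})$.

For analytic activations, no number of blocks can replace the exponential readout.

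**Theorem 2.** Let $\sigma$ be analytic and $\mathcal P_X$ uniform. There is $c>0$ such that every rescaled architecture satisfies
$$\sup_{f^\circ\in\mathcal H^\beta}\inf_{f\in\mathcal F^\sigma}\|\mathrm{clip}[f]-f^\circ\|_{L^2(\mathcal P_X)}\ge c\,\big(\log(2+CB^{\rm(fc)})\big)^{-\beta}.$$

### 4.2 Estimation

**Theorem 3.** Let $\sigma$ be smooth. For all large $N$ there is an admissible architecture, with $C=O(1)$ and $L=O(\log N)$, whose clipped ERM estimator satisfies
$$\sup_{f^\circ\in\mathcal H^\beta,\ \mathcal P_X}\mathbb E\|\hat f-f^\circ\|^2_{L^2(\mathcal P_X)}=O\Big(\big(N^{-1}\log^2N\big)^{\frac{2\beta}{2\beta+D+1}}\Big).$$
If $\sigma$ is analytic, the statement holds with $D$ in place of $D+1$.

The extra dimension comes from the factor $\log B^{\rm(fc)}$ in the covering argument of Oono and Suzuki. Our main theorem shows that the estimator can actually pay this factor.

**Theorem 4.** For every $r\in\mathbb N$ and $\delta>0$, there are a smooth activation $\sigma$, with $\kappa=1$ and $\|\sigma-\mathrm{sig}\|_{C^r(\mathbb R)}\le\delta$, and infinitely many $N$ with the following property. For every architecture admissible at $N$, there exist $f^\circ\in\mathcal H^\beta$ and $\mathcal P_X$ such that, with probability at least $1/2$, **every** clipped ERM estimator of $\mathcal F^\sigma$ satisfies
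$$\|\hat f-f^\circ\|^2_{L^2(\mathcal P_X)}\ge Q^{-12\beta-12}\,N^{-\frac{2\beta}{2\beta+D+1}}.$$

For polylogarithmic $Q$, Theorems 3 and 4 match up to logarithmic factors.

## 5 Conclusion

The loss anticipated by Oono and Suzuki is real, and its worst-case size over smooth activations is one dimension. Homogeneity avoids the loss by keeping the readout small. Analyticity avoids it by limiting what a large readout can extract.

Our lower bound concerns rescaled networks and guarantees that are uniform in $\mathcal P_X$, as theirs are. The hard distribution may depend on $N$ and on the architecture. We do not know whether the same loss occurs for the uniform distribution alone, for architectures selected from the data, or for networks that are not rescaled.

# Appendix

## A Notation and Basic Estimates

Vectors carry the maximum norm unless stated otherwise. Constants may depend on $D,\beta,\varsigma$ and the activation. We write $\psi(u)=e^{-u^2}$ and use three standard facts.

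- **Taylor.** A holomorphic function bounded by $B$ on a polydisc differs from its Taylor polynomial of total degree $n$ by at most $B2^{-n}$ on the polydisc of half the radius. This is Cauchy's estimate along lines through the center.
- **Markov.** On $[-1,1]^m$, a polynomial $P$ of degree $n$ satisfies $\|\partial_iP\|_\infty\le n^2\|P\|_\infty$.
- **Warren.** Any $m$ real polynomials of degree at most $n\ge1$ in $p$ variables realize at most $(8enm)^p$ sign vectors in $\{-1,0,1\}^m$ (Goldberg and Jerrum, 1995).

**Lemma 1.** Let $M\lambda^L\le2$. Consider two real or complex forward passes whose inputs differ by at most $\alpha_0$. Suppose that each layer turns an input difference $\Delta$ into an output difference of at most $\lambda\Delta+\alpha$. Then all layer outputs and streams differ by at most $40(\alpha_0+ML\alpha)$.

*Proof.* For $l\le L$ we have $\lambda^l\le2$, so $l$ layers turn $\Delta$ into at most $\lambda^l\Delta+2L\alpha$. The stream differences satisfy $\Delta_m\le(1+\lambda^L)\Delta_{m-1}+2L\alpha$, and $(1+\lambda^L)^M\le e^2$. ∎

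The lemma also applies to initial segments of a pass. We can therefore use it inductively to check that complex preactivations stay in the strip. For a rescaled architecture, it has three consequences.

**(a)** All signals are $O(ML)$ for inputs in the cube. To see this, compare with the zero pass.

**(b)** Changing the convolutional parameters by $\delta$ changes all signals by $O(CM^2L^2\delta)$, provided this quantity is below a small constant. Here $\alpha=O(CML\delta)$ and $\lambda=\kappa CK(B^{\rm(conv)}+\delta)$. For analytic activations the change may be complex.

**(c)** For an analytic activation, all preactivations and stream entries are holomorphic and $O(1)$-Lipschitz in $x$ on a tube $\|\mathrm{Im}\,x\|<r_0$, where $r_0$ depends only on the activation. First compare $x$ with $\mathrm{Re}\,x$, and then compare two points of the tube.

## B Proof of Theorem 1

By Jackson's theorem (Timan, 1963), $f^\circ$ is within $O(k^{-\beta})$ of a polynomial of degree at most $k$ in each variable. Its Chebyshev expansion has $M=(k+1)^D$ terms $\prod_iT_{m_i}(x_i)$, with $O(1)$ coefficients. We use one block per term.

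Keep registers $(x_i,T_m(x_i),T_{m+1}(x_i))$ for each $i$, starting at $m=0$. The identities
$$T_{2m}=2T_m^2-1,\qquad T_{2m+1}=2T_mT_{m+1}-x_i$$
replace $m$ by $2m$ or $2m+1$ in one quadratic step. A term is therefore computed in $n=\log_2k+O(1)$ quadratic steps with bounded coefficients, on $3D$ registers $v_i\in[-1,1]$. Every quadratic polynomial is a linear combination of the squares $(v_i+v_j)^2$, $0\le i\le j\le3D$, where $v_0=1$.

Set $C=(3D+1)(3D+2)$, $B^{\rm(conv)}=1/(2\kappa CK)$ and $L=\max(n+D+1,\lceil\log_2M\rceil)$. This architecture is rescaled. Choose $|u_0|\le B^{\rm(conv)}/2$ with $\sigma'(u_0)\sigma''(u_0)\ne0$. For bounded $v$,
$$\frac{\sigma(u_0+sv)-\sigma(u_0)}{\sigma'(u_0)s}=v+O(s),\qquad \frac{\sigma(u_0+sv)+\sigma(u_0-sv)-2\sigma(u_0)}{\sigma''(u_0)s^2}=v^2+O(s).$$

Let $\eta=k^{-c}\le1/M$ for a large constant $c$. Call a value *available at scale $s$* if it is an affine function of the current signals at one position, with coefficients $O(1/s)$. If $v$ is available at scale $s$, the next layer can form $u_0\pm\eta sv$ within the norm bound. Up to an error $O(\eta)$, it thus makes $v$ available at scale $\eta s$, or $v^2$ at scale $(\eta s)^2$.

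Unused neurons have zero parameters. After $m$ blocks, channel 1 of the stream is then $x+m\sigma(0)$, so $x$ is available at scale $\eta$. Each block proceeds as follows.

1. Its first $D$ layers bring $x_1,\dots,x_D$ to separate channels at position 1, using the second filter tap to shift.
2. Its next $n$ layers perform the quadratic steps, with two neurons per square.
3. Its remaining layers multiply by the Chebyshev coefficient and pass the result to channel 2.

Each quadratic step is $O(1)$-Lipschitz on $[-2,2]^{3D}$. The error per block is hence $k^{O(1)}\eta$, which is at most $k^{-\beta}/M$ for large $c$. All blocks end at the same scale $s=\eta^{O(2^n+L)}=k^{-O(k)}$. A readout with parameters $O(M/s)$ recovers their sum. ∎

## C Proof of Theorem 2

Put $\epsilon=c_0k^{-\beta}$, with $c_0=c_0(\beta,D)$ small enough that $\epsilon\sin(\pi kx_1)\in\mathcal H^\beta$. Theorem 2 follows from the next lemma by taking the smallest allowed $k$.

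**Lemma 2.** For an analytic activation there is a constant $c_1$ with the following property. Let the architecture be rescaled, and let $k\ge c_1\log(2+CB^{\rm(fc)})$ be an integer. If $f$ is uniformly within $\epsilon/8$ of a CNN in the class, then $\|\mathrm{clip}[f]-\epsilon\sin(\pi kx_1)\|^2_{L^2}\ge\epsilon^2/96$ under the uniform distribution.

*Proof.* Fix $x_2,\dots,x_D$. By (c) and Taylor expansion, $f$ is within $\epsilon/4$ of a piecewise polynomial $P(x_1)$ with $O(1)$ pieces, each of degree $O(\log(2+CB^{\rm(fc)})+\log k)$. For large $c_1$, at least half of the $k$ periods of the sine contain neither a breakpoint nor a sign change of $P$.

On a third of each such period, the target has modulus at least $\epsilon/2$ and its product with $P$ is nonpositive. The error there is at least $\epsilon/4$, also after clipping. Integrating proves the claim. ∎

## D Proof of Theorem 3

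### D.1 An Oracle Inequality

For a class $\mathcal F$, let $\mathcal N(\mathcal F)$ be the maximum, over all lists of $N$ inputs, of the $(2/N)$-covering number of its value vectors truncated to $[-1,1]$.

**Lemma 3.** The clipped ERM estimator satisfies
$$\mathbb E\|\hat f-f^\circ\|_{L^2(\mathcal P_X)}^2\le4\inf_{f\in\mathcal F}\|f-f^\circ\|_\infty^2+O\Big(\frac{1+\log\mathcal N(\mathcal F)}N\Big).$$

*Proof.* We use the offset argument of Liang et al. (2015). Write $\Delta=\mathrm{clip}[f]-f^\circ$, and let $P_N$ denote the empirical mean. For any fixed competitor $\Delta_*$, optimality gives
$$\mathbb EP_N\hat\Delta^2\le2\|\Delta_*\|_\infty^2+\mathbb E\sup_\Delta P_N(4\xi\Delta-\Delta^2).$$
Symmetrization with independent random signs $s_i$ gives
$$\mathbb E\sup_\Delta\big(\|\Delta\|_{L^2(\mathcal P_X)}^2-2P_N\Delta^2\big)\le\mathbb E\sup_\Delta P_N\big((3s-1)\Delta^2\big).$$
Condition on the inputs and pass to a net, at cost $O(1/N)$. For a fixed vector with $|\Delta_i|\le2$, both
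$$\exp\Big(\frac1{8\varsigma^2}\sum_i(4\xi_i\Delta_i-\Delta_i^2)\Big)\quad\text{and}\quad\exp\Big(\frac1{18}\sum_i(3s_i-1)\Delta_i^2\Big)$$
have expectation at most 1. The expected maxima over the net are therefore $O(N^{-1}\log\mathcal N(\mathcal F))$. ∎

### D.2 Covering Numbers

We treat a larger class, which is needed again for Theorem 4. In a *one-bump network*, each neuron $u$ has its own activation
$$\tau(\cdot)+a\,c_u\,\psi\big((\cdot-z_u)/w\big),$$
with free parameters $c_u,z_u\in[-1,1]$.

**Lemma 4.** Let $\tau$ be analytic and the architecture admissible at $N$, with $N$ large. Suppose that $e^{-N}\le w\le N^{-3}$ and $0\le a\le w^2$. Then the class $\mathcal T$ of one-bump networks satisfies $\log\mathcal N(\mathcal T)=O(MLC^2\log N)$.

*Proof.* Fix an input. Let $\theta$ be the convolutional parameters, and let $g_u(\theta)$ be the preactivations of the network with activation $\tau$.

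For a set $\mathcal A$ of neurons and new variables $\zeta\in\mathbb C^{\mathcal A}$, run a second pass with the same $\theta$. In this pass, neuron $u$ maps its preactivation $g_u'$ to
$$\tau(g_u')+a\,c_u\,\psi\big(\zeta_u+(g_u'-g_u(\theta))/w\big),$$
with the last term omitted if $u\notin\mathcal A$. Call the final stream $Z_{\mathcal A}(\theta,c,\zeta)$.

Consider the polydisc of radius $\delta=N^{-6}$ around any real point with $\theta$ and $c$ in their allowed ranges. By (b), the first pass moves by $o(1)$ on it. If all earlier bump terms have modulus at most $2e^4a$, Lemma 1 gives $|g_u'-g_u|=O(N^2a)\le w$. The next argument of $\psi$ then has imaginary part at most 2 in modulus, so its bump term obeys the same bound. By induction, $g_u$ and $Z_{\mathcal A}$ are holomorphic and $O(N^2)$ on the polydisc.

The one-bump network results from taking all neurons in $\mathcal A$ and $\zeta_u=(g_u(\theta)-z_u)/w$. Its activations are $(\kappa+w)$-Lipschitz on $\mathbb R$. By Lemma 1, omitting bumps with $|\zeta_u|\ge N+1$ changes its stream by $O(N^2e^{-N^2})$.

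Now fix $N$ inputs. The total number of parameters is $P=O(MLC^2)$. We partition the parameter set three times.

1. Cover the range of $(\theta,c)$ by $N^{O(P)}$ cubes of radius $\delta/4$. On each cube and at each input, replace $g_u$ by its Taylor polynomial $\tilde g_u$ of degree $N^2$. The polynomial $\tilde\zeta_u=(\tilde g_u-z_u)/w$ is within $e^{-N^2/2}$ of $\zeta_u$.
2. Compare every $\tilde\zeta_u$, at every input, with all multiples of $\delta/4$ in $[-N-2,N+2]$. Warren's bound leaves $N^{O(P)}$ outcomes. At each input, an outcome determines $\mathcal A=\{u:|\tilde\zeta_u|\le N+2\}$ and a grid point within $\delta/4$ of $(\tilde\zeta_u)_{u\in\mathcal A}$. Expand $Z_{\mathcal A}$ there to degree $N^2$ and substitute $\tilde\zeta$. By Cauchy's estimate, the total error in the stream is $N^{O(1)}e^{-N^2/2}$. Since $B^{\rm(fc)}\le e^N$, each output is within $1/N$ of a polynomial of degree at most $N^4+1$ in all the parameters.
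3. Compare these $N$ polynomials with all multiples of $1/N$ in $[-1,1]$. Again there are $N^{O(P)}$ outcomes.

On each resulting part, the truncated value vectors lie within $2/N$ of a single vector. ∎

### D.3 Choosing the Degree

Use the architecture of Theorem 1. For smooth $\sigma$, we discretize the parameters as Oono and Suzuki do. By (a) and (b),
$$\log\mathcal N(\mathcal F^\sigma)=O\big(MLC^2\log(N(1+B^{\rm(fc)}))\big)=O(k^{D+1}\log^2N).$$
For analytic $\sigma$, Lemma 4 with $a=0$ gives $O(k^D\log^2N)$ instead.

Apply Lemma 3 with $k\asymp(N/\log^2N)^{1/(2\beta+D+1)}$ in the first case and $k\asymp(N/\log^2N)^{1/(2\beta+D)}$ in the second. Both choices are admissible for large $N$. ∎

## E Proof of Theorem 4

### E.1 Proof Overview

We add one perturbation to the activation for each selected sample size. At that sample size, every architecture falls into one of three cases. With a small readout, the perturbation is invisible and Lemma 2 applies. With few blocks, the network is essentially a one-bump network, and that class is too small to approximate the Hölder ball. Otherwise, the network fits the noise on a specially chosen set of inputs.

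### E.2 One Perturbation

Let $\tau$ be $\mathrm{sig}$ plus a finite linear combination of translated and dilated Gaussians, with $\|\tau-\mathrm{sig}\|_{C^1}\le1/25$. Then $\tau$ is analytic with $\kappa=1$ on a sufficiently thin strip. Fix an integer $R\ge3$. In this section $N$ is sufficiently large, and constants may also depend on $\tau$ and $R$.

Define
$$q=\Big\lfloor(NQ^{-12\beta-11})^{\frac1{2\beta+D+1}}\Big\rfloor,\quad S=q^{D+1},\quad p=2Qq^D,\quad k=qQ^6,\quad\epsilon=c_0k^{-\beta},$$
$$h=qQ^4,\quad\ell=2^{-Q^2},\quad d=2^{-5h},\quad w=d^Q,\quad a=w^{R-1}.$$
Then $k^D\le N$, the numbers $w$ and $a$ satisfy the hypotheses of Lemma 4, and
$$\Omega\big(Q^{-12\beta-11}N^{-\frac{2\beta}{2\beta+D+1}}\big)\le S/N\le\epsilon^2Q^{-10}.\tag{1}$$

Concatenate all words of length $q$ over the alphabet $\{-1,-1+1/N,\dots,1\}$ into a sequence $c_1,\dots,c_J$. Its length is $J=q(2N+1)^q\le2^{qQ}$. Put
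$$\nu(u)=a\sum_{i=1}^q\sum_{m=1}^Jc_m\,\psi\Big(\frac{u-\ell i/q-md}{w}\Big).$$
The *centers* $\ell i/q+md$ lie in $[0,2\ell]$ and are $d$-separated. Consequently,
$$\|\nu\|_\infty\le2a,\qquad\|\nu\|_{C^{R-2}}=O(w).\tag{2}$$
Centers at distance at least $Nw/2$ from $u$ contribute $O(ae^{-N^2/4})$ in total to $\nu(u)$.

**Proposition 1.** For all large $N$, the conclusion of Theorem 4 holds at $N$ for every smooth $\sigma$ with $\|\sigma-\mathrm{sig}\|_{C^1}\le1/25$ and $\|\sigma-\tau-\nu\|_\infty\le ae^{-N^2}$.

By (1), it suffices to show that the squared error is $\Omega(S/N)$ in each of the three cases.

### E.3 Small Readout: $B^{\rm(fc)}aM\le\epsilon Q^{-3}$

By Lemma 1, replacing $\sigma$ with $\tau$ changes the output by $O(CB^{\rm(fc)}MLa)\le\epsilon/8$. Moreover, $B^{\rm(fc)}\le1/a$, so
$$\log(2+CB^{\rm(fc)})=O(qQ^5)=o(k).$$
Lemma 2 gives squared error at least $\epsilon^2/96$ for every member of the class.

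### E.4 Few Blocks: $M\le8p$

**Lemma 5.** Let $\phi$ be holomorphic and bounded by 1 on a fixed tube, and real on $\mathbb R^D$. Suppose that $|\phi|\le\varepsilon<1$ on a subset of the cube of volume $\mu\in(0,1/2]$. Then $|\phi|=O(\varepsilon^{c/\log(1/\mu)})$ on the cube, where the constants depend only on $D$ and the tube.

*Proof.* Fix $x_0$ in the cube. By polar coordinates, some line through $x_0$ meets the subset in length $\Omega(\mu)$. On this line $|\phi^{(n)}|\le n!\,r_0^{-n}$, where $r_0$ is the tube radius. Some interval $I$ of length $r_0/2$ meets the subset in length $\mu'=\Omega(\mu)$.

Choose $n$ points of $I$ where $|\phi|\le\varepsilon$, with consecutive gaps at least $\mu'/n$. The denominator of the $i$-th Lagrange basis polynomial has modulus at least $(\mu'/n)^{n-1}(i-1)!(n-i)!$. Interpolation with remainder gives
$$\sup_I|\phi|\le(er_0/\mu')^n\varepsilon+2^{-n}.$$
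Balancing the two terms proves the claim on $I$. We reach $x_0$ by repeating the argument along $O(1)$ half-overlapping intervals, each time with $\mu'=r_0/4$. ∎

**Lemma 6.** Every $f\in\mathcal F^\sigma$ is within $1/N$ of a one-bump network outside a set of volume $O(1/N)$.

*Proof.* Let $g$ be a preactivation of the network with the same parameters and activation $\tau$. We claim that, outside a set of volume $2N^{-3}$, $g$ stays at distance at least $Nw$ from all centers except one fixed center.

If every $|\partial_ig|$ is at most $d/(4D)$ on the cube, the range of $g$ has length at most $d/2$, and the claim follows.

Otherwise, choose $i$ with $\sup|\partial_ig|>d/(4D)$, and let $E=\{|\partial_ig|\le w^{1/4}\}$. If $E$ had volume at least $N^{-3}$, then (c) and Lemma 5 would give $d=O(d^{\,cQ/\log N})$ for a constant $c>0$. This is false for large $N$, so $E$ has volume below $N^{-3}$.

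By (c), $\partial_i^2g=O(1)$. Cut each line in direction $i$ into $O(w^{-1/4})$ intervals on which $\partial_ig$ varies by at most $w^{1/4}/2$. On an interval not contained in $E$, $g$ is monotone with slope of modulus at least $w^{1/4}/2$. The $Nw$-neighborhoods of the centers have total length $O(qJNw)$. Their preimage outside $E$ thus has volume $O(qJNw^{1/2})\le N^{-3}$. This proves the claim.

There are at most $N^2$ neurons. Discard all their exceptional sets, and give each neuron the bump at its fixed center. By Lemma 1, the preactivations for $\sigma$ and $\tau$ differ by $O(N^2a)\le w$. At the remaining inputs, the omitted terms are therefore $O(ae^{-N^2/4})$ at every neuron. A second use of Lemma 1, with $B^{\rm(fc)}\le e^N$, completes the proof. ∎

Now let $\mathcal P_X$ be uniform, and split the cube into $n=k^D$ equal cells. Let $\varphi_i$ be a scaled copy of a fixed smooth $[0,1]$-valued bump, supported in cell $i$ and equal to 1 on the concentric cube of half the side. For small $c_0$, all functions $f_\omega=\epsilon\sum_i\omega_i\varphi_i$ with $\omega\in\{\pm1\}^n$ belong to $\mathcal H^\beta$.

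Suppose that each $f_\omega$ has a clipped approximant with squared error at most $2^{-D}\epsilon^2/1000$. By Lemma 6, there are $\tilde f_\omega\in\mathcal T$ such that $\omega_i\tilde f_\omega\ge\epsilon/4$ on all but $1\%$ of the union of the inner cubes.

Choose one uniform point in each inner cube, and average over the points and over $\omega$. For some choice of points, at least half of the $\omega$ violate this inequality at no more than $n/50$ points. Since $2/N<\epsilon/4$, a net vector for $\tilde f_\omega$ has the sign $\omega_i$ at all other points.

A Hamming ball of radius $n/50$ has at most $2^{n/4}$ elements. Hence $\mathcal N(\mathcal T)\ge2^{n/2}$. But Lemma 4 gives $\log\mathcal N(\mathcal T)=O(q^DQ^5)=o(n)$, a contradiction. For some $f_\omega$, every member of the class therefore has squared error $\Omega(\epsilon^2)$.

### E.5 Many Blocks and Large Readout

Assume $M>8p$ and $B^{\rm(fc)}aM>\epsilon Q^{-3}$. We first build a lookup table that is very flat near each point of the grid $\Gamma=\{1/q,\dots,1\}^D$.

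**Lemma 7.** Let $t_\gamma\in[0,2^{-4h}]$ for $\gamma\in\Gamma$. There are affine functions $A_1,\dots,A_p$ with coefficients in $[-1,1]$, and numbers $|\vartheta_i|\le2^{-2h}$, such that
$$F(y)=\sum_{i=1}^p\big[\tau(\ell A_i(y)+\vartheta_i)-\tau(\ell A_i(y))\big]$$
satisfies $|F(\gamma+se_1)-t_\gamma|\le2p|s|^{2Q}$ for all $\gamma\in\Gamma$ and $s\in\mathbb R$.

*Proof.* Let $\mathcal J\phi=(\partial_1^n\phi(\gamma))_{\gamma\in\Gamma,\,0\le n<2Q}\in\mathbb R^p$. For $\Xi\in\mathbb R^p$ with $\|\Xi\|=1$, define
$$H(v,b)=\Xi\cdot\mathcal J\big[\tau'(\ell(b+\langle v,\cdot\rangle))\big].$$
We first show that
$$\max_{[-1,1]^{D+1}}|H|\ge2^{-h}.\tag{3}$$

Put $j=2DQq$. Each unit coordinate vector of $\mathbb R^p$ equals $\mathcal JP$ for a product $P$ of $D$ univariate Hermite interpolants, each of degree below $2Qq$. In Newton's formula, a divided difference of order $n$ has modulus at most $(2q)^n$. The absolute coefficients of the corresponding basis polynomial sum to at most $2^n$. Thus $\deg P\le j$, and the absolute coefficients of $P$ sum to at most $(4q)^j$. Some monomial $y^{\mathbf m}$ with $|\mathbf m|\le j$ therefore satisfies $|\Xi\cdot\mathcal Jy^{\mathbf m}|\ge(4q)^{-j}$.

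The expansion
$$\mathrm{sig}(u)=\frac12+\sum_{m\ge0}\frac{2u}{u^2+(2m+1)^2\pi^2}$$
shows that its Taylor coefficient of odd order $n$ has modulus at least $2\pi^{-n-1}$. Since $\tau-\mathrm{sig}$ is entire and $j$ is large and even, $|\tau^{(j+1)}(0)|\ge1$. Hence
$$\big|\partial_v^{\mathbf m}\partial_b^{\,j-|\mathbf m|}H(0)\big|=\ell^j\,|\tau^{(j+1)}(0)|\,|\Xi\cdot\mathcal Jy^{\mathbf m}|\ge\Big(\frac{\ell}{4q}\Big)^j.$$

By Cauchy's estimate and $\ell Q=o(1)$, $H$ is holomorphic and $O(p)$ on the polydisc of radius 2. Apply Markov's inequality $j$ times to its Taylor polynomial of degree $h$. This gives
$$\max_{[-1,1]^{D+1}}|H|\ge\Big(\frac{\ell}{4qh^2}\Big)^j-O(p2^{-h}).$$
The first term is $2^{-O(qQ^3)}=2^{-o(h)}$, which proves (3).

Let $\mathcal K$ be the compact set of vectors $\mathcal J[\tau'(\ell A)]$, with $A$ as in the statement. By (3) and separation, its absolutely convex hull contains the $\ell_1$-ball of radius $2^{-h}$. Choose $A_1,\dots,A_p$ so that the matrix $U$ with columns $\mathcal J[\tau'(\ell A_i)]$ has maximal $|\det U|$. By Cramer's rule, $U^{-1}\mathcal K\subset[-1,1]^p$. Hence $\|U^{-1}\|_{\infty\to\infty}\le p2^h$.

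We have $\mathcal JF=U\vartheta+\mathcal E(\vartheta)$, where $\mathcal E$ is continuous and $\|\mathcal E(\vartheta)\|=O(p\|\vartheta\|^2)$. Let $\mathbf t\in\mathbb R^p$ prescribe the values $t_\gamma$ and zero derivatives. The map $\vartheta\mapsto U^{-1}(\mathbf t-\mathcal E(\vartheta))$ sends the cube $\|\vartheta\|\le2^{-2h}$ into itself, since its values are $O(p^22^{-3h})$. Brouwer's theorem gives $\mathcal JF=\mathbf t$.

Finally, $|\partial_1^{2Q}F|\le2p\,\ell^{2Q}\|\tau^{(2Q)}\|_\infty\le2p$. Taylor's theorem proves the lemma. ∎

**Lemma 8.** Put $G=\epsilon Q^{-4}$. There are $S$ points in $[0,1]^D$ on which $\mathcal F^\sigma$ matches every vector in $[-G,G]^S$ to within $1/N$.

*Proof.* Let $\eta=N^{-3}$ and $\chi(u)=\sigma(\eta u)-\sigma(0)$, and write $\chi^n$ for the $n$-th iterate. On $[-1,1]$, the slope of $\chi$ lies in $[\eta/5,\eta]$.

Unused neurons have zero parameters and output $\sigma(0)$. The signals below thus carry known offsets of size $O(N)$. With weights at most $\eta$, biases of size $O(N^{-2})\le B^{\rm(conv)}$ remove these offsets. We omit them from now on, so that a layer can apply $\chi$ to a signal.

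*Coordinates.* For $i<D$, block $i$ shifts channel $i$ by one position, applies $\chi^L$, and writes to channel $i+1$. Afterwards, channel $i$ holds $\chi^{(i-1)L}(x_i)$ at position 1. All later operations take place at position 1.

A later block can apply $\chi^{L-1}$ to these channels. Its last layer can then use, with coefficients in $[-1,1]$, the quantities
$$\ell y_i:=\eta\,\chi^{iL-1}(x_i).$$
Since $(\eta/5)^{DL}\ge2\ell$, every $y\in[0,2]^D$ arises from some $x\in[0,1]^D$. Our $S$ inputs are those corresponding to
$$y=\gamma+(id/\ell)e_1,\qquad\gamma\in\Gamma,\quad1\le i\le q.$$
They do not depend on the vector to be matched.

*Selecting words.* Divide the desired vector by $G$ and round it to the alphabet. For each $\gamma$, choose $m_\gamma$ such that $c_{m_\gamma+1},\dots,c_{m_\gamma+q}$ is the desired word. Choose $t_\gamma$ with $\eta\chi^{L-1}(t_\gamma)=m_\gamma d$. Then $0\le t_\gamma\le Jd/\ell\le2^{-4h}$.

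Use $2p$ blocks to write the positive terms of $F$ from Lemma 7 to channel $D+1$ and the negative terms to channel $D+2$. The difference $\tilde F$ of these channels is $F+O(Na)$. Since $qd/\ell\le d^{3/4}$, at input $(\gamma,i)$ we have
$$|\tilde F-t_\gamma|\le2p\,w^{3/2}+O(Na)\le w/N.$$

*Reading letters.* A later block can now form the last-layer preactivation $u=\ell y_1+\eta\chi^{L-1}(\tilde F)$. At input $(\gamma,i)$, it is within $w/N$ of the center $\ell\gamma_1+(m_\gamma+i)d$. Therefore
$$\sum_{n=0}^R(-1)^n\binom Rn\sigma(u+nNw)=a\big(c_{m_\gamma+i}+O(1/N)\big).$$
Indeed, the finite difference of $\tau$ is $O((Nw)^R)=o(a/N)$, and only the term $n=0$ is near a center.

A group of $2^R$ blocks adds this sum to the difference of channels $D+3$ and $D+4$, by writing even terms to the first and odd terms to the second. Repeat the group $M'=\lfloor M/2^{R+1}\rfloor$ times. In total we use at most $D+2p+M/2\le M$ blocks, and the rest have zero parameters.

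Read out this difference with weight $G/(aM')$. The weight is at most $B^{\rm(fc)}$ because $B^{\rm(fc)}aM>QG$. The final error is $O(G/N)\le1/N$. ∎

Let $\mathcal P_X$ be uniform on these $S$ points. Let $f^\circ\in\mathcal H^\beta$ be a fixed nonzero function vanishing on $\{x_1\ge0\}$. The clipping level is then a positive constant, and all responses are pure noise.

Write $N_s$ and $\bar Y_s$ for the number of samples and the mean response at point $x_s$. Note that $N/S=N^{\Omega(1)}$. By Chernoff's bound, Gaussian tail bounds and (1), with probability tending to 1,
$$\frac N{2S}\le N_s\le\frac{2N}S,\qquad|\bar Y_s|\le Q\sqrt{S/N}\le G\quad\text{for all }s,\qquad\sum_sN_s\bar Y_s^2\ge\frac{\varsigma^2S}2.$$
Minimizing the empirical error is equivalent to minimizing $\sum_sN_s(\hat f(x_s)-\bar Y_s)^2$. By Lemma 8, the minimum is at most $1/N$. By the triangle inequality, every minimizer thus satisfies $\sum_sN_s\hat f(x_s)^2\ge\varsigma^2S/4$. It follows that
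$$\|\hat f-f^\circ\|^2_{L^2(\mathcal P_X)}=\frac1S\sum_s\hat f(x_s)^2\ge\frac{\varsigma^2S}{8N}.$$
This completes the proof of Proposition 1. ∎

### E.6 Combining the Perturbations

We may assume $r\ge3$ and $\delta\le1/25$. Start with $\tau_0=\mathrm{sig}$. At stage $i\ge1$, apply Proposition 1 to $\tau_{i-1}$ with $R=r+i+2$. This gives a perturbation $\nu_i$ of amplitude $a_i$ at a sample size $N_i$. By (2), we can take $N_i$ larger than all earlier sample sizes and so large that
$$\|\nu_i\|_{C^{r+i}}\le2^{-i}\delta,\qquad2a_i\le2^{-i}a_je^{-N_j^2}\quad\text{for all }j<i.$$
Set $\tau_i=\tau_{i-1}+\nu_i$ and $\sigma=\mathrm{sig}+\sum_i\nu_i$.

The series converges in every $C^n$ norm, and $\|\sigma-\mathrm{sig}\|_{C^r}\le\delta$. In particular, $|\sigma'|\le1$. Also $\sigma'''(0)\ne0$, because $\mathrm{sig}'''(0)=-1/8$. Thus $\sigma$ is smooth in the sense of Definition 1. The Gaussian tails give $|\sigma(u)-\mathrm{sig}(u)|=O(1/|u|)$, as needed for the comparison with Liu et al. (2026) in Section 2.

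For every $j$ we have $\|\sigma-\tau_{j-1}-\nu_j\|_\infty\le a_je^{-N_j^2}$. Proposition 1 therefore applies to this single activation at every $N_j$. ∎
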